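# Euler–Maclaurin Expansions, Central Limit Theorems and Confidence Intervals for Digitally Shifted Sobol' Points and Smooth Integrands

Claude

*Autonomous unpublished manuscript*

A common way to assess the error of a quasi-Monte Carlo approximation applies $r$ independent digital shifts to the first $m$ points of a Sobol' sequence and appeals to a central limit theorem. This paper determines the structure of the error from one shift for smooth, not necessarily periodic, integrands, in any fixed dimension and for any direction numbers.

When $m$ is a power of the base, we prove an Euler–Maclaurin formula of every order. For each $\alpha$, the error for a sufficiently smooth integrand equals the error for a polynomial of bounded degree, up to $O(m^{-\alpha})$ uniformly in the shift. If the mixed first derivatives are merely Hölder continuous, the error is $O(\nu(m)/m)$ for every $m$, where $\nu(m)$ is the least number of signed powers of the base that sum to $m$. No logarithmic factor therefore occurs at powers of the base.

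If the mean gradient is also nonzero, a central limit theorem holds if and only if $r\nu(m)\to\infty$, and the Student interval is then asymptotically valid for $r\ge2$. For infinitely differentiable integrands and $m$ a power of the base, a regression across a slowly growing number of shifts gives estimates and intervals of any prescribed polynomial order. The results also cover Faure sequences. The constants are not explicit.

Additional Key Words and Phrases: randomized quasi-Monte Carlo, Sobol' sequences, digital shift, Euler–Maclaurin formula, central limit theorems, confidence intervals

## 1 INTRODUCTION

Many performance measures of stochastic models are integrals over a unit cube $[0,1]^s$. Monte Carlo (MC) estimates such an integral by random sampling, and a central limit theorem (CLT) supplies a confidence interval (CI). Quasi-Monte Carlo (QMC) uses $m$ points of a low-discrepancy sequence instead, very often that of Sobol'. Its classical error bounds have order $m^{-1}(\ln m)^s$, or $m^{-1}(\ln m)^{s-1}$ when $m$ is a power of the base.

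Randomized QMC (RQMC) averages $r$ independent randomizations of the points and estimates the error from their spread; see [15] for a survey. For a budget of $n\approx mr$ evaluations, accuracy calls for small $r$, while the normal approximation appears to call for large $r$. Loh [11] proves a CLT for $r=1$ with smooth integrands and nested scrambling of nets with $t$-value 0. For randomly shifted lattices the limit can be non-Gaussian [9].

Nakayama and Tuffin [12] ask how $(m,r)$ should grow to secure a CLT and an asymptotically valid CI (AVCI). They give sufficient conditions that cover many randomizations. For integrands of bounded variation, these conditions inherit the logarithms of the discrepancy bound, and they require more randomizations when a single one converges faster. Those authors also show that any $r\to\infty$ suffices if the standardized error has bounded kurtosis, or is itself bounded. They investigate such moment bounds numerically and leave their proof open.

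Settling these questions requires a description of the error, and not only an upper bound on it. We provide one for digitally shifted Sobol' and Faure sequences and smooth integrands.

* **An Euler–Maclaurin formula of every order** (Theorem 3.1). At powers of the base, and up to $O(m^{-\alpha})$, the error depends on a sufficiently smooth integrand only through finitely many integrals of its derivatives.
* **No logarithms** (Theorem 3.2). Under Hölder continuity of the mixed first derivatives, the error is $O(1/m)$ at powers of the base and $O((\ln m)/m)$ for all $m$. This holds in every fixed dimension and for every shift, including no shift.
* **A necessary and sufficient condition** (Theorem 4.1). If the mean gradient is also nonzero, the CLT holds exactly when $r\nu(m)\to\infty$, where $\nu(m)$ counts the signed powers of the base needed to write $m$.
* **Intervals of any order** (Theorem 5.2). For $C^\infty$ integrands and powers of the base, ordinary shifted replicates can be combined to give error and CI width $O_P(m^{-\alpha})$, with $r\to\infty$ arbitrarily slowly.

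Several earlier works are close to ours. In one dimension, the role of $h(1)-h(0)$ for the van der Corput sequence is classical [6], and [9] derives a uniform limit law for shifted grids. Dick, Goda and Yoshiki [4] obtain an Euler–Maclaurin expansion for polynomial lattice rules constructed by computer search, and we use their idea of separating a regular grid's contribution from the rest of the dual net. Dick [3] attains arbitrary order with specially constructed nets. Our theorems concern the standard sequences, without search or modification.

Owen and Pan [16] ask why the logarithms of the QMC bounds are not seen in computations. Theorem 3.2 answers this for smooth integrands and these sequences. Levin [10] proves a CLT for the local discrepancy of a digitally shifted net at a random box, whereas our integrand is fixed. Pan [17] obtains rapidly shrinking intervals for a class of infinitely differentiable integrands by randomizing the generating matrices, which we keep fixed. Our main tools are two rigidity results for relations among the rows of those matrices. Their proofs adapt differentiation and Frobenius arguments familiar from unit equations over function fields [1, 2].

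Section 2 sets out the framework and the two rigidity results. Section 3 expands the error from one shift. Section 4 treats the CLT, Section 5 treats confidence intervals, and Section 6 concludes. Appendix A contains the proofs.

## 2 NOTATION/FRAMEWORK

We wish to compute $\mu=\int_{[0,1]^s}h(x)\,dx$ for a real integrand $h$ and a fixed $s\ge1$. The letter $C$ denotes positive constants. They may depend on the sequence, on $h$ and on other fixed parameters, but never on $m$, $r$ or the shift. We write $\|y\|_{\mathbb Z}$ for the distance from $y$ to the nearest integer, and $\Rightarrow$ for convergence in distribution.

### 2.1 Sobol'-Type Sequences

Let $b$ be prime. Let $p_1,\dots,p_s\in\mathbb F_b[z]$ be distinct monic irreducible polynomials of degrees $e_1,\dots,e_s$, and put $e=e_1+\dots+e_s$. On $K=\mathbb F_b(z)$, define $v(N/D)=\deg D-\deg N$ and $v(0)=\infty$. The expansion of $F\ne0$ in powers of $1/z$ thus starts at $z^{-v(F)}$.

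For each $j$ and each $\ell\ge1$, choose a polynomial $g_{j,\ell}$ such that

$$
f_{j,\ell}=\frac{g_{j,\ell}}{p_j^{\lceil \ell/e_j\rceil}}\qquad\text{satisfies}\qquad v(f_{j,\ell})=\ell. \tag{1}
$$

If $i=\sum_{t\ge1}i_tb^{t-1}$ in base $b$, the $\ell$th digit of the $j$th coordinate of the point $\xi_i$ is $\sum_t i_t\,[z^{-t}]f_{j,\ell}\in\mathbb F_b$. We call $(\xi_i)_{i\ge0}$ a *Sobol'-type sequence*, and fix one throughout. This is a triangular form of Niederreiter's construction [13].

Every Sobol' sequence has this form, with $b=2$ and $p_1=z$; see [5]. The initial direction numbers determine the first $e_j$ numerators, and Sobol's recurrence states that $f_{j,\ell+e_j}=f_{j,\ell}/p_j$. The Faure sequence has $f_{j,\ell}=(z-j+1)^{-\ell}$ with $b\ge s$.

### 2.2 Digital Shift

A shift $U=(U_{j,\ell})$ is an array of digits, and $\oplus$ denotes digitwise addition modulo $b$. Define

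$$
A_m(h)=\frac1m\sum_{i=0}^{m-1}h(\xi_i\oplus U).
$$

In probabilistic statements the digits of $U$ are independent and uniform. Then $\mathbb E[A_m(h)]=\mu$, and we put $\sigma_m^2=\mathrm{Var}[A_m(h)]$. From $r$ independent copies $X_1,\dots,X_r$ of $A_m(h)$, we form the sample mean $\widehat\mu_{m,r}$ and, if $r\ge2$, the sample variance $\widehat\sigma^2_{m,r}$. An *allocation* is a sequence $(m_n,r_n)$ of pairs of positive integers.

### 2.3 Assumptions and Preliminary Results

We use two alternative smoothness conditions, the second stronger than the first.

**Assumption 1.A.** *For every $u\subseteq\{1,\dots,s\}$, the derivative $\partial^uh$, taken once in each coordinate of $u$, exists and is Hölder continuous on $[0,1]^s$ with some exponent $\beta\in(0,1]$.*

**Assumption 1.B.** $h\in C^\infty([0,1]^s)$.

Let $c_j=\int\partial_jh(x)\,dx$, the difference between the means of $h$ on two opposite faces of the cube. Some results need the mean gradient to be nonzero.

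**Assumption 2.** *$c_j\ne0$ for at least one $j$.*

Let $\nu(m)$ be the least number of terms in a representation $m=\pm b^{k_1}\pm\dots\pm b^{k_\nu}$, with integers $k_i\ge0$. Then $\nu(b^k)=1$, and $\nu(m)\le(b-1)(1+\log_bm)$ for all $m$.

**Lemma 2.1.** *For all $m\ge1$,*

$$
\frac{\nu(m)}{4b^3}\le\sum_{\ell\ge1}\|m/b^\ell\|_{\mathbb Z}^2\le\sum_{\ell\ge1}\|m/b^\ell\|_{\mathbb Z}\le\nu(m).
$$

*For each $\nu_0$, the integers with $\nu(m)\le\nu_0$ have density zero.*

An *index* is a finitely supported array $\kappa=(\kappa_{j,\ell})$ over $\mathbb F_b$. It *uses position $\ell$* in coordinate $j$ if $\kappa_{j,\ell}\ne0$. We attach the following quantities to it.

* $a_j$ is the largest position used in coordinate $j$, or 0 if there is none. Also $|a|=\sum_ja_j$ and $u=\{j:a_j>0\}$.
* $L$ is the largest $\ell$ such that $\kappa_{j,\ell}\ne0$ and $\ell<a_j$ for some $j$, or 0 if there is none.
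* $\mathrm{wt}_d(\kappa)$ is Dick's weight: the sum, over the coordinates, of the $d$ largest positions used (all of them if there are fewer).
* $F_\kappa=\sum_{j,\ell}\kappa_{j,\ell}f_{j,\ell}$ and $v(\kappa)=v(F_\kappa)$.

The numerators in (1) that share a denominator have distinct degrees below $e_j$. By uniqueness of partial fractions, $F_\kappa\ne0$ whenever $\kappa\ne0$. Bounding the degree of its denominator gives

$$
(\text{smallest position used})\le v(\kappa)\le|a|+e. \tag{2}
$$

For $x$ with digits $x_{j,\ell}$, let $\chi_\kappa(x)=\exp\bigl(2\pi\sqrt{-1}\sum_{j,\ell}\kappa_{j,\ell}x_{j,\ell}/b\bigr)$ be the Walsh function of $\kappa$. Put $\hat h(\kappa)=\int h\overline{\chi_\kappa}$ and $S_m(\kappa)=\sum_{i<m}\chi_\kappa(\xi_i)$. A continuous $h$ is also continuous on the compact group of digit arrays. Hence, if $\sum_\kappa|\hat h(\kappa)|<\infty$, then for every shift

$$
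Z_m\equiv m\,(A_m(h)-\mu)=\sum_{\kappa\ne0}\hat h(\kappa)S_m(\kappa)\chi_\kappa(U). \tag{3}
$$

**Lemma 2.2.** *Let $\kappa\ne0$ and $v=v(\kappa)$. For a constant $C$ depending only on $b$,*

$$
C^{-1}b^v\|m/b^v\|_{\mathbb Z}\le|S_m(\kappa)|\le b^v\|m/b^v\|_{\mathbb Z}.
$$

*If $m=b^k$, then $S_m(\kappa)=m$ when $v>k$, and $S_m(\kappa)=0$ otherwise.*

The indices that matter in (3) therefore have large $v(\kappa)$ and small weight. Our first rigidity result shows that they cannot use any early position.

**Proposition 2.3.** *For every $R>0$ there is an integer $d_0\ge3$ with the following property. For all $k\ge1$, an index with $v(\kappa)>k$ and $\mathrm{wt}_{d_0}(\kappa)\le Rk$ uses no position $\ell\le k/d_0$.*

The second shows that indices with small $L$ rarely come near the upper bound in (2).

**Proposition 2.4.** *Let $\delta=(4s)^{-s-2}$. There is a constant $C_0$ such that every index satisfying*

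$$
|a|\ge C_0,\qquad L\le\delta|a|,\qquad v(\kappa)\ge(1-\delta)|a| \tag{4}
$$

*has $L=0$ and $a_j>4\delta|a|$ for all $j\in u$. If moreover $|u|\ge2$, there is a power $Q\ge\delta|a|/(2e)$ of $b$ such that every $a_j$ lies within $C_0$ of a multiple of $Q$.*

## 3 EXPANSIONS OF THE ERROR FROM ONE SHIFT

For $w\in\mathbb N_0^s$, let $B_w(x)=\prod_j\mathsf B_{w_j}(x_j)/w_j!$, where $\mathsf B_i$ is the Bernoulli polynomial of degree $i$. Let $J_w(h)=\int\partial^wh(x)\,dx$, and let $\|h\|_{C^d}$ be the largest supremum norm of a derivative of total order at most $d$.

**Theorem 3.1.** *For every $\alpha>0$ there is an integer $d(\alpha)$, depending only on $\alpha$ and the sequence, with the following property. If $d\ge d(\alpha)$, $h\in C^d([0,1]^s)$ and $m=b^k$, then for every shift*

$$
\Bigl|A_m(h)-\mu-\sum_{0<|w|<d}J_w(h)\,A_m(B_w)\Bigr|\le C\,\|h\|_{C^d}\,m^{-\alpha}, \tag{5}
$$

*where $C$ does not depend on $h$.*

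The numbers $A_m(B_w)$ can be computed from the points alone, and the numbers $J_w(h)$ depend on neither $m$ nor the shift. For $s=1$, (5) is the classical Euler–Maclaurin expansion of a shifted rectangle rule.

We next identify the size of the error and its leading term under much less smoothness. Put $C_1=2e/\delta+sC_0$, and let $D(k)$ be the distance from $k$ to the set of integers

$$
\mathcal E=\{\,i\,b^l:\ 0\le i\le C_1,\ l\ge0\,\}.
$$

Each interval $[t,2t]$ contains a bounded number of elements of $\mathcal E$. Thus $D(k)\to\infty$ along a set of $k$ of density one.

**Theorem 3.2.** *Suppose that Assumption 1.A holds.*

*(i) For every $m\ge1$ and every shift, $|A_m(h)-\mu|\le C\nu(m)/m$.*

*(ii) There is an $\eta>0$ such that, for $m=b^k$ and every shift,*

$$
\Bigl|m\,(A_m(h)-\mu)-\sum_{j=1}^sc_j\bigl(\theta_j-\tfrac12\bigr)\Bigr|\le C\bigl(m^{-\eta}+b^{-D(k)}\bigr),\qquad\text{where }\theta_j=\sum_{\ell\ge1}U_{j,k+\ell}\,b^{-\ell}. \tag{6}
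$$

*(iii) If Assumption 2 also holds, then $C^{-1}\nu(m)\le m^2\sigma_m^2\le C\nu(m)$ for all $m\ge1$.*

### 3.1 Remarks on the Hypotheses

Neither theorem follows from the net property. In the binary Hammersley net with $m=2^k$ points, digit $\ell$ of $x_1$ equals digit $k+1-\ell$ of $x_2$. The integrand $\sin(2\pi x_1)\,x_2$ has all $J_w=0$, but a single Walsh coefficient already gives it a standard deviation of at least $1/(\pi m)$ on that net. Also, the unshifted error for $(x_1-\frac12)(x_2-\frac12)$ has order $(\ln m)/m$.

Some smoothness beyond bounded variation is needed in part (i). For any sequence, [16] shows that some integrand with square-integrable mixed first derivatives has error above $(\ln m)^{(s-1)/2}/(m\ln\ln m)$ infinitely often. For $s\ge4$ this exceeds the bound in (i).

The term $b^{-D(k)}$ cannot be removed from (6). Take the first two Sobol' coordinates, for which $f_{1,\ell}=z^{-\ell}$ and $f_{2,\ell}=(z+1)^{-\ell}$, and let $h(x)=(x_1-\frac12)(x_2-\frac12)$. For a power $Q$ of 2,

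$$
z^{-Q}+(z+1)^{-Q}=(z^2+z)^{-Q}.
$$

The corresponding index has $v(\kappa)=2Q$ and $|\hat h(\kappa)|=2^{-2Q-2}$. Hence $\sigma_m\ge1/(8m)$ when $k=2Q-1$, although $c_1=c_2=0$.

On the other hand, $D(k)$ is of order $k$ for infinitely many $k$. For those $k$, (6) gives $\sigma_m=O(m^{-1-\eta'})$ with some $\eta'>0$. The exponent $\alpha_*=-\lim\ln\sigma_m/\ln m$ of [12, Assumption 5] therefore fails to exist for this polynomial, even along powers of 2. Under Assumptions 1.A and 2, in contrast, part (iii) shows that it exists and equals 1.

## 4 CONDITIONS FOR A CENTRAL LIMIT THEOREM

The CLT of interest is

$$
\frac{\widehat\mu_{m_n,r_n}-\mu}{\sigma_{m_n}/\sqrt{r_n}}\Rightarrow\mathcal N(0,1),\qquad\text{as }n\to\infty. \tag{7}
$$

We do not assume that $r_n\to\infty$.

**Theorem 4.1.** *Under Assumption 1.A, the CLT (7) holds for every allocation with*

$$
r_nm_n^2\sigma_{m_n}^2\to\infty. \tag{8}
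$$

*If Assumption 2 also holds, then (7) and (8) are each equivalent to*

$$
r_n\,\nu(m_n)\to\infty. \tag{9}
$$

Under both assumptions, the root-mean-square error (RMSE) of $\widehat\mu_{m,r}$ has exact order $\sqrt{r\nu(m)}/(mr)$. The CLT thus holds precisely when the RMSE multiplied by the number of evaluations diverges, however slowly.

For $m=b^k$, any $r\to\infty$ suffices, whereas condition (24) of [12] requires $r$ to outgrow $(\ln m)^{2s}$. For $r=1$, Lemma 2.1 shows that the CLT holds along a set of sample sizes of density one. Theorems 3.2 and 4.1 also show that the standardized error is uniformly bounded, as in condition (23) of [12], exactly along those sequences of $m$ on which $\nu(m)$ is bounded.

At most powers of the base we can identify the non-Gaussian limit.

**Corollary 1.** *Suppose that Assumptions 1.A and 2 hold, and let $m=b^k$ with $D(k)\to\infty$. Then*

$$
m\,(A_m(h)-\mu)\Rightarrow\sum_{j=1}^sc_jV_j,
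$$

*where the $V_j$ are independent and uniform on $[-\frac12,\frac12]$. For fixed $r$, the interval $[\min_iX_i,\max_iX_i]$ covers $\mu$ with probability tending to $1-2^{1-r}$.*

When Assumption 2 fails, $\sigma_m$ can be much smaller than $1/m$, and (8) then asks for many randomizations. Theorem 3.1 removes this requirement.

**Theorem 4.2.** *Suppose that Assumption 1.B holds, and fix $\alpha'>0$ and $d\ge1$. There is a constant $C$ such that, for all $m=b^k$ and all polynomials $p$ of degree less than $d$,*

$$
\|A_m(h-p)\|_{L^4}\le C\bigl(\|A_m(h-p)\|_{L^2}+m^{-\alpha'}\bigr). \tag{10}
$$

*In particular, if the $m_n$ are powers of $b$ with $\sigma_{m_n}\ge m_n^{-\alpha'}$, then the kurtosis of $A_{m_n}(h)$ is bounded, and (7) holds whenever $r_n\to\infty$.*

## 5 ASYMPTOTICALLY VALID CONFIDENCE INTERVALS

Fix a level $\gamma\in(0,1)$. Let $t_{r-1,\gamma}$ and $z_\gamma$ be the $(1+\gamma)/2$ quantiles of Student's distribution with $r-1$ degrees of freedom and of $\mathcal N(0,1)$.

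**Theorem 5.1.** *Suppose that Assumption 1.A and (8) hold, and that $r_n\ge2$. Then*

$$
\mathbb P\Bigl(\mu\in\bigl[\widehat\mu_{m_n,r_n}\pm t_{r_n-1,\gamma}\,\widehat\sigma_{m_n,r_n}/\sqrt{r_n}\,\bigr]\Bigr)\to\gamma.
$$

Without (8) the interval can undercover. In Corollary 1, let $r=2$ and let exactly one $c_j$ be nonzero. The sum and difference of the two limiting errors are then uniform on a square $|x|+|y|\le|c_j|$. The limiting coverage is $t_{1,\gamma}/(1+t_{1,\gamma})$, which is about $0.927$ for $\gamma=0.95$.

### 5.1 Intervals of Any Polynomial Order

Expansion (5) is a linear model for the replicates, with known regressors and a very small residual. This suggests using the $B_w$ as control variates and fitting their coefficients across replicates, a fitting method studied in [7].

Fix $d\ge1$. Regress $X_1,\dots,X_r$ by least squares on a constant and on the values $A_m(B_w)$, $0<|w|<d$, from the same shifts. Let $\widetilde\mu$ be the fitted intercept, chosen arbitrarily if it is not unique, and let $\widetilde\sigma^2$ be the mean squared residual. Put

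$$
\varsigma_m=\min_{\deg p<d}\|A_m(h-p)\|_{L^2}.
$$

For $d=1$ we recover $\widetilde\mu=\widehat\mu_{m,r}$ and $\varsigma_m=\sigma_m$.

**Theorem 5.2.** *Suppose that Assumption 1.B holds, that the $m_n$ are powers of $b$, and that $r_n\to\infty$ at any rate. Fix $d\ge1$ and $\alpha,\alpha'>0$.*

*(i) If $d\ge d(\alpha)$, then $\widetilde\mu-\mu$ and $\widetilde\sigma/\sqrt{r_n}$ are both $O_P(m_n^{-\alpha}r_n^{-1/2})$.*

*(ii) If $\varsigma_{m_n}\ge m_n^{-\alpha'}$ for all large $n$, then the coverage of $[\widetilde\mu\pm z_\gamma\widetilde\sigma/\sqrt{r_n}\,]$ tends to $\gamma$.*

*(iii) Without any condition on $\varsigma_{m_n}$, the coverage of $[\widetilde\mu\pm(z_\gamma\widetilde\sigma/\sqrt{r_n}+m_n^{-\alpha'})]$ has lower limit at least $\gamma$.*

The exponent $\alpha'$ may be arbitrarily large, independently of $d$. Taking $r_n$ of order $\ln n$, we obtain intervals whose width decreases at any prescribed polynomial rate in the budget $n$. They use the same evaluations of $h$ as the sample mean, whose RMSE is at least of order $1/n$ under Assumption 2.

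### 5.2 Summary of Results

| Assumptions | Allocation | Conclusion | Size of the error |
|---|---|---|---|
| 1.A, 2 | any | CLT if and only if $r\nu(m)\to\infty$ | RMSE $\Theta(\sqrt{r\nu(m)}/n)$ |
| 1.A, 2 | $r\ge2$ fixed, $\nu(m)\to\infty$ | Student interval is an AVCI | RMSE $O(\sqrt{\ln n}/n)$ |
| 1.A, 2 | $r$ fixed, $m=b^k$, $D(k)\to\infty$ | limit is a sum of uniforms | RMSE $\Theta(1/n)$ |
| 1.B, $\sigma_m\ge m^{-\alpha'}$ | $m=b^k$, $r\to\infty$ | CLT and AVCI | RMSE $\sigma_m/\sqrt r$ |
| 1.B, $d\ge d(\alpha)$ | $m=b^k$, $r\to\infty$ | widened regression CI has asymptotic coverage at least $\gamma$ | $O_P(m^{-\alpha}r^{-1/2})$ |

Table 1. Results for digitally shifted Sobol'-type sequences, with $n=mr$.

## 6 CONCLUSIONS

For smooth integrands and powers of the base, the error of digitally shifted Sobol' points is, to any polynomial order, the error for a polynomial. Its size is $O(1/m)$ in every fixed dimension. When the mean gradient is nonzero, the allocation question has the complete answer $r\nu(m)\to\infty$. For $C^\infty$ integrands, a faster polynomial convergence rate does not call for more randomizations.

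All of these statements are asymptotic in a fixed dimension. The degree $d(\alpha)$ comes from a compactness argument, and the exponent $\eta$ given by our proof decreases very quickly with $s$. We have not determined the sample sizes at which the expansions become accurate, and explicit bounds are a natural subject for further work. Linear matrix scrambling destroys the form (1) and is not covered.

## A PROOFS

**Proof of Lemma 2.1.** The last inequality follows from subadditivity of $\|\cdot\|_{\mathbb Z}$, because $\sum_{\ell\ge1}\|b^i/b^\ell\|_{\mathbb Z}\le1$. The middle one is immediate.

For the first, let $m_\ell$ be a multiple of $b^\ell$ nearest to $m$, so that $m=\sum_{\ell\ge1}(m_{\ell-1}-m_\ell)$. The $\ell$th summand is a multiple of $b^{\ell-1}$ of modulus at most $b^\ell$, hence a sum of at most $b$ signed powers. It vanishes if $\|m/b^\ell\|_{\mathbb Z}<1/(2b)$. This gives the inequality.

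If $\nu(m)\le\nu_0$, at most $2b\nu_0$ summands are nonzero. The number of such $m\le M$ is therefore bounded by a polynomial in $\ln M$. ∎

**Proof of Lemma 2.2.** The value $\chi_\kappa(\xi_i)$ is determined by $\sum_{t\ge v}i_t[z^{-t}]F_\kappa$. On each aligned block of $b^v$ integers, it consists of $b$ constant runs of length $b^{v-1}$. The ratio of successive values is a primitive $b$th root of unity. Complete blocks thus sum to zero, which gives the upper bound and the last statement.

Within a block, the partial sums travel at unit speed along $b$ chords joining the vertices of a regular $b$-gon. The path starts and ends at the vertex 0 and meets it at no other time. Rescaled by $b^{-v}$ and rotated, it is one of finitely many paths, which gives the lower bound. ∎

### A.1 The Rigidity Results

Let $\mathcal O=\mathbb F_b[z,1/(p_1\cdots p_s)]$. Each $G\in\mathcal O$ is uniquely a polynomial plus *terms* $g/p_j^q$, at most one for each pair $(j,q)$, with $q\ge1$, $g\ne0$ and $\deg g<e_j$. Such a term has *pole* $j$ and *order* $q$, and its valuation lies in $(e_j(q-1),e_jq]$.

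For an integer $T\ge0$, let $G_{\le T}$ be the polynomial part of $G$ plus its terms of order at most $T$. We use three facts.

* **(a)** If $G=G_{\le T}\ne0$, then $v(G)\le eT$.
* **(b)** $v(G-G_{\le T})>T$.
* **(c)** If $G\in\mathbb F_b[z,1/p_j]$ and $v(G)>eT$, then $G_{\le T}=0$.

Fact (a) bounds the degree of the denominator, and (b) holds term by term. Fact (c) holds because the summands of such a $G$ have distinct valuations.

Call an $\mathbb F_b$-linear map $\lambda:\mathcal O\to\mathcal O$ *$\Delta$-local* if, for all $G$, $j$ and $q\ge0$,

$$
v(\lambda G)\ge v(G)-\Delta,\qquad \lambda\bigl(p_j^{-q}\mathbb F_b[z]\bigr)\subseteq p_j^{-q-\Delta}\mathbb F_b[z].
$$

Multiplication by a polynomial of degree at most $\Delta$ is an example. A $\Delta$-local map sends a term of order $q$ to terms with the same pole and orders within $\Delta$ of $q$, plus a polynomial that vanishes if $q>\Delta$.

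Say that $T$ is a *$\Delta$-cut* of $G$ if $G$ has no term with order in $(T,T+2\Delta]$. For such $T$ and any $\Delta$-local $\lambda$,

$$
(\lambda G)_{\le T+\Delta}=\lambda(G_{\le T}). \tag{11}
$$

In the next lemma, $k\to\infty$ along a sequence, and "eventually" refers to that sequence. The set $\mathcal S$ is fixed, while the other objects may depend on $k$.

**Lemma A.1.** *Let $\mathcal S\subset\{1,\dots,s\}\times(0,\infty)$ have only finitely many points $(j,\theta)$ with $\theta>\epsilon$, for each $\epsilon>0$. Let $F\in\mathcal O$ satisfy $v(F)\ge k-o(k)$. Suppose that, uniformly over the terms of $F$, a term with pole $j$ and order $q$ has $q/k$ within $o(1)$ of*

$$
\mathcal S_j=\{0\}\cup\{\theta:(j,\theta)\in\mathcal S\}.
$$

*Then, for every $T_0=o(k)$, eventually $F_{\le T_0}=0$.*

**Proof.** We begin with three observations.

First, for any $\Delta=o(k)$ and $T'=o(k)$, there is eventually a $\Delta$-cut $T\ge T'$ of $F$ with $T=o(k)$. Indeed, $\lfloor\theta k\rfloor$ is eventually a cut for each fixed $\theta>0$ outside all the $\mathcal S_j$, and we may let $\theta$ decrease to zero sufficiently slowly.

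Second, define the *cluster* at $(j,\theta)\in\mathcal S$ as the sum of the terms with pole $j$ for which $|q/k-\theta|$ is less than half the distance from $\theta$ to the rest of $\mathcal S_j$. The orders in a cluster differ by $o(k)$, so the cluster has the form $N/p_j^q$ with $\deg N=o(k)$. All points whose clusters are eventually zero may be deleted from $\mathcal S$ without affecting the hypotheses.

Third, if $\lambda$ is $o(k)$-local, then $\lambda F$ satisfies the hypotheses with the same $\mathcal S$. Each of its clusters is eventually the image of the corresponding cluster of $F$.

Call $(j,\theta)$ *high* if $\theta\ge1/(2e)$. We use induction on the number of high points. If there are none, all orders are at most $k/(2e)+o(k)$, and (a) shows that $F=0$ eventually.

For the induction step, suppose that the conclusion fails. After passing to a subsequence by a diagonal argument and deleting points, we may assume that $F_{\le T_0}\ne0$ and that every cluster is eventually nonzero. There is still a high point, by the base case.

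*Case 1: all points of $\mathcal S$ have the same pole $j_1$.* Choose $W=o(k)$ that bounds $T_0$ and the orders of all terms with other poles. Put $P=\prod_{j\ne j_1}p_j^W$, and take an $eW$-cut $T\ge W$ with $T=o(k)$. Then $PF\in\mathbb F_b[z,1/p_{j_1}]$ and $v(PF)\ge k-o(k)$. By (11) and (c),

$$
P\,F_{\le T}=(PF)_{\le T+eW}=0,
$$

which contradicts $F_{\le T_0}\ne0$.

*Case 2: at least two poles occur.* Fix a high cluster $G_1$ and a cluster $G_2$ with a different pole. Choose the following positive integers in turn, all of them $o(k)$.

* $W\ge T_0$ bounds the numerator degrees of $G_2$ and of all high clusters. Put $\Delta_1=(2e+1)W$.
* $T_1\ge W$ is a $\Delta_1$-cut of $F$.
* $Q$ is the least power of $b$ exceeding $e(T_1+\Delta_1)+\Delta_1$. Put $\Delta_2=(e+1)Q$.
* $T_2\ge Q$ is a $\Delta_2$-cut of $F$.

The $Q$th powers in $K$ form the subfield $K^Q=\mathbb F_b(z^Q)$. Each $H\in K$ is uniquely $\sum_{i=0}^{Q-1}z^i\Lambda_i(H)$ with $\Lambda_i(H)\in K^Q$. The maps $\Lambda_i$ are $K^Q$-linear and preserve polynomials. They are also $Q$-local. Indeed, the nonzero summands have distinct valuations modulo $Q$, so $v(\Lambda_iH)\ge v(H)$. Moreover, a denominator $p_j^q$ can be raised to $p_j^{q'}\in K^Q$ with $q\le q'<q+Q$.

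Let $G$ be any high cluster. Raising its denominator in this way gives $G\in N^*K^Q$ for a nonzero polynomial $N^*$ of degree at most $\Delta_2$. The maps

$$
\lambda=\Lambda_i(N^*)\,\Lambda_{i'}-\Lambda_{i'}(N^*)\,\Lambda_i,\qquad 0\le i,i'<Q, \tag{12}
$$

are $\Delta_2$-local, and their common kernel in $K$ is the line $GK^Q$.

Choose $(i,i')$ arbitrarily for each $k$. Since $\lambda G=0$, the function $\lambda F$ satisfies the hypotheses with one high point fewer. The induction hypothesis and (11) give $\lambda(F_{\le T_2})=0$ eventually. As the choice was arbitrary, eventually

$$
F_{\le T_2}\in GK^Q\qquad\text{for every high cluster }G. \tag{13}
$$

Because $F_{\le T_2}\ne0$, all high clusters lie on the single line $G_1K^Q$. The maps (12) built from $G_1$ therefore annihilate every high cluster. By the base case they eventually annihilate $F$, and hence also its cluster $G_2$. Thus $G_2/G_1\in K^Q$.

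Write $G_1=N_1/p^{q_1}$, where $p$ is the polynomial of its pole. The multiplicity of $p$ in $G_2/G_1$ is $q_1+l$ for some $|l|\le W$, and it is divisible by $Q$. Hence $G_1\in N_1p^lK^Q$, and (13) yields

$$
p^WF_{\le T_2}=N\psi^Q,\qquad\text{with }\psi\in K,\quad N=N_1p^{W+l},\quad\deg N\le\Delta_1. \tag{14}
$$

Since $\deg N<Q$, no irreducible polynomial other than $p_1,\dots,p_s$ divides the denominator of $\psi$. So $\psi\in\mathcal O$. By (b) and $v(F)\ge k-o(k)$, we have $v(F_{\le T_2})>T_2>eW$, and hence $v(\psi)>0$.

Consequently $\psi=\sum_j\psi_j$, with $\psi_j\in\mathbb F_b[z,1/p_j]$ and $v(\psi_j)\ge1$. Then $N\psi^Q=\sum_jN\psi_j^Q$, and each summand has valuation at least $Q-\Delta_1>e(T_1+\Delta_1)$. By (c), $(N\psi^Q)_{\le T_1+\Delta_1}=0$. Applying (11) to the left side of (14) gives $p^WF_{\le T_1}=0$. This again contradicts $F_{\le T_0}\ne0$. ∎

**Proof of Proposition 2.3.** Suppose that the claim is false. Then for each $d\ge3$ there are $k$ and $\kappa$ with $v(\kappa)>k$ and $\mathrm{wt}_d(\kappa)\le Rk$, such that $\kappa$ uses a position at most $k/d$. In particular $k\ge d$, so $k\to\infty$.

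Let $\ell_{j,i}$ be the $i$th largest position used in coordinate $j$, or 0 if there is none. Then $\ell_{j,i}\le Rk/i$ for $i\le d$. Along a diagonal subsequence, $\ell_{j,i}/(e_jk)$ converges to some $\theta_{j,i}\le R/i$ for all $i$ and $j$.

The terms of $F_\kappa$ with pole $j$ have exactly the orders $\lceil\ell_{j,i}/e_j\rceil$ with $\ell_{j,i}>0$. So $F_\kappa$ satisfies the hypotheses of Lemma A.1 with $\mathcal S=\{(j,\theta_{j,i}):\theta_{j,i}>0\}$. But it has a term of order at most $k/d=o(k)$, a contradiction. ∎

**Proof of Proposition 2.4.** Take $C_0>\max(e/\delta,\,e^2+e)$, and put $T_i=(4s)^i\delta|a|$. One of the $s+1$ intervals $(T_i,T_{i+1}]$, $0\le i\le s$, contains no $a_j$. Since $L\le T_0$, it contains no position used by $\kappa$.

Split $\kappa=\kappa'+\kappa''$ into the parts below and above that interval. If $\kappa'\ne0$, then (2) gives

$$
v(\kappa')\le sT_i+e<T_{i+1}<v(\kappa'').
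$$

It follows that $v(\kappa)=v(\kappa')<T_{s+1}=|a|/(4s)$, contrary to (4). Hence $\kappa'=0$, so $L=0$ and $a_j>T_1\ge4\delta|a|$ for $j\in u$.

Now let $|u|\ge2$. Write $F_\kappa=\sum_{j\in u}\phi_j$, where $\phi_j=g_j/p_j^{q_j}$, $\deg g_j<e_j$ and $q_j=\lceil a_j/e_j\rceil$. Fix $j_0\in u$. Let $Q\ge1$ be the largest power of $b$ for which every ratio $\phi_j/\phi_{j_0}$ is a $Q$th power $y_j^Q$ in $K$. Then $F_\kappa=\phi_{j_0}H^Q$ with $H=\sum_jy_j$. The kernel of $d/dz$ on $K$ is $K^b$, so maximality of $Q$ implies that some $y_j'\ne0$.

Put $P=\prod_{j\in u}p_jg_j$. A logarithmic derivative has only simple poles and vanishes at infinity. Hence $P_j=Py_j'/y_j$ is a polynomial of degree less than $2e$. Since $y_{j_0}=1$, differentiation removes one pole:

$$
\widetilde F\equiv\phi_{j_0}(PH')^Q=\sum_{j\in u\setminus\{j_0\}}P_j^Q\phi_j.
$$

Also $v(\widetilde F)\ge v(\kappa)-2eQ$, because $v(H')\ge v(H)$.

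Suppose that $2eQ<\delta|a|$. A nonzero $P_j^Q$ then has degree less than $e_jq_j$, so the $j$th summand has a pole at $p_j$, while no other summand does. Thus $\widetilde F\ne0$. Bounding the degree of its denominator gives

$$
(1-2\delta)|a|\le v(\widetilde F)\le|a|-a_{j_0}+e\le(1-4\delta)|a|+e,
$$

which is impossible. Hence $Q\ge\delta|a|/(2e)$.

Finally, for distinct $j,j'\in u$, the multiplicity of $p_j$ in the $Q$th power $\phi_{j'}/\phi_j$ lies between $q_j$ and $q_j+e$. So $a_j$ is within $e^2+e$ of a multiple of $Q$. ∎

### A.2 The Expansions

**Proof of Theorem 3.1.** Take $d_0$ from Proposition 2.3 with $R=2\alpha$, and put $d(\alpha)=d_0\lceil\max(s,\alpha)\rceil$. The Bernoulli polynomials satisfy $J_w(B_{w'})=1$ if $w=w'$, and $J_w(B_{w'})=0$ otherwise. Thus

$$
g=h-\sum_{|w|<d}J_w(h)B_w
$$

has $J_w(g)=0$ for all $|w|<d$, and $\|g\|_{C^d}\le C\|h\|_{C^d}$. The left side of (5) is $|A_m(g)|$. We may assume that $\|g\|_{C^d}\le1$.

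We use the decay theorem for Walsh coefficients [3, 18]. It states that if the mixed derivatives of $g$ of order up to $d_0$ in each variable are continuous and bounded by 1, then $|\hat g(\kappa)|\le Cb^{-\mathrm{wt}_{d_0}(\kappa)}$, where $C$ depends only on $b$, $s$ and $d_0$.

Moreover, $\sum_\kappa b^{-\mathrm{wt}_3(\kappa)/2}<\infty$. This sum factorizes over the coordinates. In one coordinate, at most $b^{\ell_3+2}$ arrays have three largest positions $\ell_1>\ell_2>\ell_3$, and arrays with fewer positions contribute geometric series.

The Walsh series of $g$ therefore converges absolutely, and Lemma 2.2 gives

$$
A_m(g)=\sum_{\kappa:\,v(\kappa)>k}\hat g(\kappa)\chi_\kappa(U).
$$

Let $l=\lfloor k/d_0\rfloor$. By Proposition 2.3, the indices in this sum that use a position at most $l$ have $\mathrm{wt}_{d_0}(\kappa)>2\alpha k$. Their total contribution is at most

$$
Cb^{-\alpha k}\sum_\kappa b^{-\mathrm{wt}_3(\kappa)/2}\le Cm^{-\alpha}.
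$$

The remaining indices contribute exactly $A_m(\bar g)$, where $\bar g$ is the average of $g$ over the first $l$ digits of every coordinate. With $N=b^l$, each value of $\bar g$ is a value of the shifted grid rule

$$
\Gamma(y)=N^{-s}\sum_{i\in\{0,\dots,N-1\}^s}g\bigl((i+y)/N\bigr),\qquad y\in[0,1]^s.
$$

We have $|\partial^w\Gamma|\le N^{-d}$ for $|w|=d$, and $\int\partial^w\Gamma=N^{-|w|}J_w(g)=0$ for $|w|<d$. A function with mean zero on the cube is bounded by $s$ times the largest supremum norm of its first derivatives. Applying this $d$ times gives

$$
|\Gamma|\le s^dN^{-d}\le(sb)^d\,m^{-d/d_0}\le Cm^{-\alpha}.\qquad∎
$$

For the other results, call an index *single* if it has exactly one nonzero entry, and *resonant* if it satisfies (4) with $|u|\ge2$. Let $\mathcal M$ be the set of single and resonant indices. It is closed under negation.

By Proposition 2.4, the number of resonant indices with $t\le|a|\le2t$ is bounded uniformly in $t$. Indeed, they have $L=0$, and each $a_j\le2t$ is within $C_0$ of a multiple of the least power of $b$ that is at least $\delta t/(2e)$. Their positions and their valuations are all comparable to $|a|$. This yields the following property.

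**(M)** Each pair $(j,\ell)$ is used by a bounded number of indices in $\mathcal M$, and each value of $v$ is taken by a bounded number of them.

**Lemma A.2.** *Suppose that Assumption 1.A holds.*

*(i) $|\hat h(\kappa)|\le Cb^{-|a|-\beta L}$ for all $\kappa\ne0$.*

*(ii) If $c_j=0$ and $\kappa$ is single, using position $\ell$ in coordinate $j$, then $|\hat h(\kappa)|\le Cb^{-(1+\beta)\ell}$.*

*(iii) With $\eta=\beta\delta/2$, we have $\sum_{\kappa\notin\mathcal M\cup\{0\}}|\hat h(\kappa)|\,b^{(1+\eta)v(\kappa)}<\infty$.*

**Proof.** For $j\in u$, let $\Psi_j(x_j)$ be the integral from 0 to $x_j$ of the $j$th factor of $\overline{\chi_\kappa}$. It vanishes at all multiples of $b^{1-a_j}$, so $|\Psi_j|\le b^{1-a_j}$. With $\Psi=\prod_{j\in u}\Psi_j$, integration by parts gives

$$
\hat h(\kappa)=(-1)^{|u|}\int\partial^uh\,\Psi.
$$

This proves (i) when $L=0$. Otherwise, choose $j$ with $\kappa_{j,L}\ne0$ and $L<a_j$. The map $\pi$ that adds 1 modulo $b$ to digit $(j,L)$ preserves measure and moves points by at most $b^{1-L}$. It multiplies $\Psi$ by a $b$th root of unity $\zeta\ne1$. Hence

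$$
(1-\zeta)\int\partial^uh\,\Psi=\zeta\int(\partial^uh\circ\pi-\partial^uh)\,\Psi,
$$

and Hölder continuity gives (i).

For (ii), $\Psi_j$ has period $b^{1-\ell}$. Replacing $\partial_jh$ by its averages in $x_j$ over the periods changes the integral by at most $Cb^{-(1+\beta)\ell}$. After the replacement, the integral equals $c_j\int\Psi_j=0$.

For (iii), fix $L$ and a vector $a$ with $|a|\ge C_0$; only finitely many indices have smaller $|a|$. Put $a'=\sum_j\min(L,a_j)\le\min(|a|,sL)$. An index with these data and $v(\kappa)=t$ is determined by its entries $\kappa_{j,a_j}$ and by the coefficients $[z^{-i}]F_\kappa$ with $t\le i\le a'+e$. This follows by applying (2) to the difference of two such indices.

There are therefore at most $C\max(1,b^{a'-t})$ of them. For $t_0\le|a|+e$, part (i) shows that the indices with these data satisfy

$$
\sum_{v(\kappa)\le t_0}|\hat h(\kappa)|\,b^{v(\kappa)}\le C|a|\,b^{-|a|-\beta L}\bigl(b^{t_0}+b^{a'}\bigr).
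$$

If $L>\delta|a|$, take $t_0=|a|+e$. If $L\le\delta|a|$, Proposition 2.4 shows that the indices outside $\mathcal M$ have $v(\kappa)<(1-\delta)|a|$. We then take $t_0=(1-\delta)|a|$, which exceeds $a'$. In both cases the bound is at most $C|a|b^{-\beta\delta|a|}$.

The number of pairs $(a,L)$ with given $|a|$ is polynomial in $|a|$, and $b^{\eta v(\kappa)}\le Cb^{\eta|a|}$. Summing proves (iii). ∎

**Proof of Theorem 3.2.** Lemma A.2 and (M) imply that $\sum|\hat h(\kappa)|<\infty$, so (3) holds. Write $y_\kappa=|\hat h(\kappa)S_m(\kappa)|$. Lemmas 2.2 and A.2, with (2), give

$$
y_\kappa\le C\|m/b^{v(\kappa)}\|_{\mathbb Z},\qquad\sum_{\kappa\notin\mathcal M\cup\{0\}}y_\kappa\le C. \tag{15}
$$

By (M) and Lemma 2.1, $\sum_{\kappa\ne0}y_\kappa\le C\nu(m)$. This proves (i).

For (ii), triangularity in (1) shows that the $j$th coordinates of the $m=b^k$ shifted points are the numbers $(i+\theta_j)/m$, $0\le i<m$. Hence $m(A_m(x_j)-\frac12)=\theta_j-\frac12$. After subtracting $\sum_jc_j(x_j-\frac12)$ from $h$, we may assume that all $c_j=0$.

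Only indices with $v(\kappa)>k$ contribute to $Z_m$. By Lemma A.2(ii) and (iii), the nonresonant ones contribute at most $Cm^{-\eta}$. A contributing resonant index has $|a|>k-e$, and $|a|$ lies within $sC_0$ of $\mathcal E$. Thus $|a|\ge k+D(k)-C$. Each value of $|a|$ occurs boundedly often, so these indices contribute at most $Cb^{-D(k)}$.

For (iii), Parseval's identity gives $m^2\sigma_m^2=\sum_{\kappa\ne0}y_\kappa^2\le C\nu(m)$. For the lower bound, let $c_j\ne0$ and consider the single index with $\kappa_{j,\ell}=1$. The corresponding coefficient of the function $x_j$ has modulus at least $b^{-\ell}/2$. Lemma A.2(ii), applied to $h-c_jx_j$, then gives $|\hat h(\kappa)|\ge|c_j|b^{-\ell}/4$ for all $\ell\ge\ell_0$, for some $\ell_0$. By Lemma 2.2,

$$
m^2\sigma_m^2\ge C^{-1}\sum_{\ell\ge\ell_0}\|m/b^\ell\|_{\mathbb Z}^2.
$$

For $\ell<\ell_0$ we have $\|m/b^\ell\|_{\mathbb Z}\le b^{\ell_0}\|m/b^{\ell_0}\|_{\mathbb Z}$. Lemma 2.1 now completes the proof. ∎

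### A.3 Limit Theorems and Intervals

**Proof of Theorems 4.1 and 5.1.** Put $\tau=m\sigma_m$. Split (3) as $Z_m=M+\rho$, where $M$ is the sum over $\mathcal M$. The two parts are real, centered and orthogonal, and $|\rho|\le C$ by (15). Write

$$
M=\sum_{\kappa\in\mathcal M}Y_\kappa,\qquad Y_\kappa=\operatorname{Re}\bigl[\hat h(\kappa)S_m(\kappa)\chi_\kappa(U)\bigr],\qquad|Y_\kappa|\le y_\kappa\le C.
$$

We follow Janson's cumulant method [8]. Join two indices in $\mathcal M$ if they use a common pair $(j,\ell)$. By (M), this graph has bounded degree. A joint cumulant of $Y_{\kappa_1},\dots,Y_{\kappa_q}$ vanishes unless the indices form a connected set. Otherwise its modulus is at most $C_q\max_iy_{\kappa_i}^q$. Each index belongs to a bounded number of connected $q$-tuples. Hence, for each $q\ge3$,

$$
|\mathrm{cum}_q(M)|\le C_q'\sum_{\kappa\in\mathcal M}y_\kappa^q\le C_q''\,\tau^2. \tag{16}
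$$

If $\tau\to\infty$, then $\mathrm{Var}[M]/\tau^2\to1$ and all higher cumulants of $M/\tau$ tend to zero. Thus $Z_m/\tau\Rightarrow\mathcal N(0,1)$. For every $m$, (16) and $\mathbb E[\rho^4]\le C\,\mathbb E[\rho^2]$ also give

$$
\mathbb E[Z_m^4]\le C(\tau^4+\tau^2). \tag{17}
$$

Assume (8). It suffices to treat subsequences on which $r_n$ is constant or tends to infinity.

If $r_n=r$ is constant, then $\tau\to\infty$, and the standardized replicates converge jointly to independent standard normals. This gives (7). For $r\ge2$, the continuous-mapping theorem gives the Student limit.

If $r_n\to\infty$, then (17) and (8) give $\mathbb E[Z_{m_n}^4]/(r_n\tau^4)\to0$. Lyapounov's theorem yields (7). As in [12, Theorem 4.2], Chebyshev's inequality yields $\widehat\sigma_{m_n,r_n}/\sigma_{m_n}\Rightarrow1$. Since $t_{r_n-1,\gamma}\to z_\gamma$, the coverage tends to $\gamma$.

Under Assumption 2, Theorem 3.2(iii) shows that (8) and (9) are equivalent. By parts (i) and (iii) of that theorem, the left side of (7) is bounded in modulus by $C\sqrt{r_n\nu(m_n)}$. If (9) fails, it is uniformly bounded along a subsequence, so (7) fails. ∎

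**Proof of Corollary 1.** The $\theta_j$ in (6) are independent and uniform on $[0,1]$, which gives the limit law. That law is continuous and symmetric, so $\mathbb P(X_i>\mu)$ and $\mathbb P(X_i<\mu)$ both tend to $1/2$. Independence of the replicates gives the coverage. ∎

**Proof of Theorem 4.2.** We use the hypercontractive inequality [14, Theorem 10.21]. It implies that a sum $Y$ of functions, each depending on at most $d'$ independent uniform digits, satisfies

$$
\|Y\|_{L^4}\le(3b)^{d'/2}\|Y\|_{L^2}. \tag{18}
$$

Each coordinate of $\xi_i\oplus U$ is a uniformly convergent sum of functions of one digit of $U$. Hence (18) applies, by passage to the limit, to $Y=A_m(p^*)$ for every polynomial $p^*$ of degree at most $d'$.

Take $d'=\max(d,d(\alpha'))$. By Theorem 3.1 applied to $h$, we have $A_m(h-p)=A_m(p^*)+O(m^{-\alpha'})$ for such a polynomial, with a remainder that does not depend on $p$. Together with (18), this proves (10). The remaining claims follow by taking $p=\mu$ and applying Lyapounov's theorem. ∎

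**Proof of Theorem 5.2.** We drop the subscript $n$. Let $\phi=(1,\phi_1,\dots,\phi_N)^\top$ be an orthonormal basis in $L^2$ of the span of the $A_m(B_w)$, $|w|<d$. The regressors with $w\ne0$ have mean zero, so $\phi_1,\dots,\phi_N$ span them. Write

$$
A_m(h)=\mu+\sum_{i=1}^N\vartheta_i\phi_i+\rho,\qquad\mathbb E[\phi\rho]=0,\qquad\mathbb E[\rho^2]=\varsigma_m^2.
$$

Let a bar denote the average over the $r$ shifts, and put $G=\overline{\phi\phi^\top}$ and $y=\overline{\phi\rho}$. The number $N$ is bounded, and the $\phi_i$ have bounded fourth moments by (18). Thus $\|G-I\|=O_P(r^{-1/2})$.

When $G$ is invertible, the intercept is unique, and $\widetilde\mu-\mu$ is the first entry of $G^{-1}y$. So, with probability tending to one,

$$
\widetilde\mu-\mu=\bar\rho+O_P(r^{-1/2})\,|y|,\qquad0\le\widetilde\sigma^2=\overline{\rho^2}-y^\top G^{-1}y. \tag{19}
$$

The second relation shows that $|y|$ and $\widetilde\sigma$ are $O_P(\varsigma_m)$. The first then gives

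$$
\widetilde\mu-\mu=O_P(\varsigma_m/\sqrt r). \tag{20}
$$

If $d\ge d(\alpha)$, Theorem 3.1 gives $\varsigma_m\le Cm^{-\alpha}$. This proves (i).

For (ii), note that $\rho=A_m(h-p)$ for a polynomial $p$ of degree less than $d$. By (10), $\|\rho\|_{L^4}\le C\varsigma_m$. Hence $\sqrt r\,\bar\rho/\varsigma_m\Rightarrow\mathcal N(0,1)$ and $\overline{\rho^2}/\varsigma_m^2\Rightarrow1$. The Cauchy–Schwarz inequality also gives $\mathbb E[|y|^2]\le C\varsigma_m^2/r$. Substituting into (19), we obtain $\sqrt r(\widetilde\mu-\mu)/\widetilde\sigma\Rightarrow\mathcal N(0,1)$.

For (iii), apply (ii) along the subsequence on which $\varsigma_m\ge m^{-\alpha'}$. Along the complementary subsequence, (20) shows that $|\widetilde\mu-\mu|\le m^{-\alpha'}$ with probability tending to one. ∎

## REFERENCES

[1] W. D. Brownawell and D. W. Masser. 1986. Vanishing sums in function fields. *Mathematical Proceedings of the Cambridge Philosophical Society* 100, 427–434.

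[2] H. Derksen. 2007. A Skolem–Mahler–Lech theorem in positive characteristic and finite automata. *Inventiones Mathematicae* 168, 175–224.

[3] J. Dick. 2008. Walsh spaces containing smooth functions and quasi-Monte Carlo rules of arbitrary high order. *SIAM Journal on Numerical Analysis* 46, 1519–1553.

[4] J. Dick, T. Goda, and T. Yoshiki. 2019. Richardson extrapolation of polynomial lattice rules. *SIAM Journal on Numerical Analysis* 57, 44–69.

[5] H. Faure and C. Lemieux. 2016. Irreducible Sobol' sequences in prime power bases. *Acta Arithmetica* 173, 59–80.

[6] P. Hellekalek and G. Larcher. 1989. On functions with bounded remainder. *Annales de l'Institut Fourier* 39, 17–26.

[7] F. J. Hickernell, C. Lemieux, and A. B. Owen. 2005. Control variates for quasi-Monte Carlo. *Statistical Science* 20, 1–31.

[8] S. Janson. 1988. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. *Annals of Probability* 16, 305–312.

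[9] P. L'Ecuyer, D. Munger, and B. Tuffin. 2010. On the distribution of integration error by randomly-shifted lattice rules. *Electronic Journal of Statistics* 4, 950–993.

[10] M. B. Levin. 2020. Central limit theorem for $(t,s)$-sequences, I. arXiv:2012.14004.

[11] W.-L. Loh. 2003. On the asymptotic distribution of scrambled net quadrature. *Annals of Statistics* 31, 1282–1324.

[12] M. K. Nakayama and B. Tuffin. 2024. Sufficient conditions for central limit theorems and confidence intervals for randomized quasi-Monte Carlo methods. *ACM Transactions on Modeling and Computer Simulation* 34, 3.

[13] H. Niederreiter. 1988. Low-discrepancy and low-dispersion sequences. *Journal of Number Theory* 30, 51–70.

[14] R. O'Donnell. 2014. *Analysis of Boolean Functions.* Cambridge University Press.

[15] A. B. Owen. 2026. Randomized quasi-Monte Carlo integration. arXiv:2608.17143.

[16] A. B. Owen and Z. Pan. 2021. Where are the logs? arXiv:2110.06420.

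[17] Z. Pan. 2025. Quasi-Monte Carlo confidence intervals using quantiles of randomized nets. arXiv:2504.19138.

[18] K. Suzuki and T. Yoshiki. 2016. Formulas for the Walsh coefficients of smooth functions and their application to bounds on the Walsh coefficients. *Journal of Approximation Theory* 205, 1–24.
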